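# Fast Equilibrium Selection in Potential Games with Heavy-Tailed Rewards

Claude

*Autonomous unpublished manuscript*

***Abstract*—Log-linear learning at a small temperature τ selects the maximisers of a potential function. Leslie and Marden showed that this survives reward noise of finite variance, provided that each decision uses exponentially many samples and that experiments are exponentially rare. We give a payoff-based rule that uses one reward per revision, with no scheduler and no knowledge of the game. It selects potential maximisers whenever the rewards have a mean. If they have any moment of order greater than one, it can be tuned so that its stationary law is asymptotically the Gibbs law and its mixing time, counted in plays, is exp((Γ+o(1))/τ), where Γ is the potential barrier over mixed strategies. This exponent never exceeds that of noiseless log-linear learning, and can be smaller by an arbitrarily large factor. We also show that the algorithm of Leslie and Marden does need exponentially many samples.**

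## I. Introduction

A distributed optimisation problem can often be written as a potential game [14] whose potential is the system objective. One then wants the players to find a global maximiser of the potential, since other Nash equilibria may be poor. Log-linear learning (LLL) [3] does this: at temperature $\tau$ its stationary law is proportional to $e^{\phi/\tau}$, where $\phi$ is the potential. Marden and Shamma [13] gave a version in which players see only their own exact payoffs.

Leslie and Marden [10] extended that version to rewards with finite variance. In their sampled LLL, each comparison of two actions uses $N\gg\tau^{-2}e^{\Delta_{\max}/\tau}$ samples, where $\Delta_{\max}$ is the largest utility difference. A player experiments with probability $e^{-m/\tau}$ per block of $2N$ plays, where $m$ must be large enough for the game at hand. There are thus two exponential overheads, one to suppress noise and one to keep experiments apart.

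Ali, Coucheney and Coupechoux [2] reduced the sample size to order $\tau^{-3}$ for bounded noise, and also treated noise with a finite moment generating function. In their scheme a base station selects one reviser at a time. Maddux, Ouhamma and Kamgarpour [12] proved finite-time bounds for LLL, again with one reviser at a time, allowing noise of magnitude at most $\tau/2$. Neither result covers the heavy tails or the uncoordinated revisions of [10].

In this paper we remove both overheads in the setting of [10], and weaken its noise assumption. Each player stores a mixed strategy as an urn and changes it one ball at a time, in response to a single reward.

- A finite mean is enough for selection (Proposition 1).
- With finite variance, and parameters that depend only on $\tau$, every joint action is held with its Gibbs probability up to a factor $1+O(\tau)$ (Proposition 2 and Corollary 1).
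- With the same parameters, the mixing time is $e^{\Gamma/\tau}$ up to a polynomial in $1/\tau$ (Proposition 3). The barrier $\Gamma$ is at most the barrier faced by noiseless, centrally scheduled LLL, and can be far smaller.
- No tuning of the sample size to a subexponential function of $1/\tau$ gives selection for sampled LLL (Proposition 4).

The urn is a Moran process [15], and our reference measure is a discrete form of Wright's distribution [20]. Limits in which mutations vanish first are studied in [8], [19], and their Boltzmann form in [16]. The use of noisy motion through mixed strategies for global optimisation goes back at least to Thathachar and Phansalkar [18], who proved weak convergence of teams of automata to a Langevin equation. Clipping heavy-tailed rewards is also standard [4].

The difficulty is that clipping and simultaneous revisions destroy reversibility. These errors are only polynomially small, while the chain mixes exponentially slowly. Its state space also grows as $\tau\to0$, so resistance trees [21] and perturbation bounds for a fixed state space [17] do not apply directly. Our main technical step, Lemmas 4 and 5, shows that the errors do not accumulate.

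## II. Problem statement and algorithm

There are $n$ players, with finite action sets $\mathcal A_i$ and utilities $U_i$ on $\mathcal A=\prod_i\mathcal A_i$. The game has a potential $\phi$, so that
$$U_i(b',a_{-i})-U_i(b,a_{-i})=\phi(b',a_{-i})-\phi(b,a_{-i})$$
for all $i$, $a_{-i}$ and $b,b'\in\mathcal A_i$. We normalise $\max\phi=0$ and extend $U_i$ and $\phi$ multilinearly to mixed strategies. Put $d=\sum_i(|\mathcal A_i|-1)$, assume $d\ge1$, and write
$$G_\tau(a)=e^{\phi(a)/\tau}\Big/\sum_{a'\in\mathcal A}e^{\phi(a')/\tau}$$
for the stationary law of standard LLL.

*Assumption (Integrable rewards):* Given the past and the current joint action $a$, the reward vector $(R_1,\dots,R_n)$ has a law depending only on $a$, with $\mathbb E|R_i|<\infty$ and $\mathbb ER_i=U_i(a)$.

The rewards of different players may be dependent. Each player observes only her own action and reward.

---

**Algorithm 1** Urn learning

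Fix $\tau\in(0,1]$, an integer $L\ge2/\tau$ and $\alpha\in(0,L^{-2}]$, and put $K=\tau L$. Player $i$ holds $L$ balls, of which $x_i(b)$ are labelled $b\in\mathcal A_i$. The initial labels are arbitrary. At every play, each player $i$ independently does the following.

1. Draw a ball uniformly, play its label, and receive $R_i$.
2. Clip $R_i$ to $[-K/2,K/2]$, obtaining $\bar R_i$.
3. With probability $K^{-2}(1-\bar R_i/K)$, relabel the drawn ball. The new label is $b$ with probability proportional to $\alpha$ plus the number of her other balls labelled $b$.

---

The counts $x=(x_1,\dots,x_n)$ form an irreducible Markov chain. Let $S$ be its state space, $P$ its transition matrix and $\pi$ its stationary law. A state is *pure* if each urn contains only one label, and we identify the pure states with $\mathcal A$. Since $S$ varies with $\tau$, we call a joint action *stochastically stable* if the stationary probability of playing it does not tend to zero as $\tau\to0$.

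The noise enters the analysis only through
$$\eta=\frac1K+\max_{i,a}\mathbb E\big[(|R_i|-K/2)^+\,\big|\,a\big].$$
By integrability, $\eta\to0$ as $K\to\infty$.

We write $C$ for a positive constant that depends only on the action sets and utilities and may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are of the same kind unless stated otherwise. We assume throughout that $\eta\le1/C$ for a sufficiently large $C$. Since $L\ge K\ge1/\eta$, both $K$ and $L$ are then large, and $P(x,x)\ge1/2$ for all $x$.

## III. The urn process without clipping or simultaneous revisions

We begin with a reversible idealisation of Algorithm 1. Call $\{x,y\}$ an *edge* if $y$ is obtained from $x$ by changing one ball of one player $i$ from $b$ to $b'\ne b$. For such a pair put
$$q(x,y)=\frac{x_i(b)}{L}\cdot\frac{x_i(b')+\alpha}{L-1+|\mathcal A_i|\alpha},$$
and put $q=0$ otherwise. Note that $\sum_yq(x,y)\le n$.

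Let $w(0)=1$ and $w(k)=\alpha(\alpha+1)\cdots(\alpha+k-1)/k!$. Define
$$\nu_i(x_i)=\frac{\prod_bw(x_i(b))}{w(L)},\qquad \nu(x)=\prod_i\nu_i(x_i),\qquad H(x)=\frac{\phi(x/L)}{\tau},\qquad\mu=\nu e^{H}.$$
Then $-C/\tau\le H\le0$, and $\mu(a)=e^{\phi(a)/\tau}$ for pure $a$. The identity $(k+1)w(k+1)=(k+\alpha)w(k)$ gives $\nu(x)q(x,y)=\nu(y)q(y,x)$. The potential property gives
$$H(y)-H(x)=\big[U_i(b',x_{-i}/L)-U_i(b,x_{-i}/L)\big]/K.\tag{1}$$
Therefore the *conductance*
$$c(x,y)=\mu(x)q(x,y)\exp\big(-U_i(b,x_{-i}/L)/K\big)$$
is symmetric. It is within a factor 2 of $\nu(x)q(x,y)e^{z}$ for every $z$ between $H(x)$ and $H(y)$.

For an edge $e=\{x,y\}$ write $|\nabla_eg|=|g(x)-g(y)|$, and let $\mathcal E(g)=\sum_ec(e)|\nabla_eg|^2$. For any simple path from $x$ to $y$, the Cauchy–Schwarz inequality gives
$$(g(x)-g(y))^2\le\mathcal E(g)\sum_{e\in\text{path}}1/c(e).\tag{2}$$
Call the edge above *basic* if $x_i(b)+x_i(b')=L$ and every other urn contains only one label. There are at most $CL$ basic edges. Any two pure states are joined by a simple path of at most $nL$ of them.

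*Lemma 1:* The following bounds hold.

(a) $\nu(S\setminus\mathcal A)\le C\alpha\log L$, and so $\nu(S)\le C$.

(b) $\sum_{x,y}\nu(x)q(x,y)\le C\alpha$, and so $\sum_ec(e)\le C\alpha$.

(c) $|S|\le CL^d$, $\nu(x)\ge(\alpha/L)^d/C$ for all $x$, and $q\ge\alpha/L^2$ on edges.

(d) $\nu(x)q(x,y)\ge\alpha/(CL)$ on basic edges, and $\nu(x)q(x,y)\le C\alpha^2$ on all other edges.

*Proof:* For $1\le k\le L$ we have $w(k)=(\alpha/k)\prod_{j=1}^{k-1}(1+\alpha/j)\asymp\alpha/k$. Suppose that $x_i$ has $s$ nonzero counts $k_1\ge\dots\ge k_s$. Since $k_1\asymp L$,
$$\nu_i(x_i)\asymp\alpha^{s-1}/(k_2\cdots k_s).\tag{3}$$
Urns with $s$ labels thus have total weight at most $C(\alpha\log L)^{s-1}$. As $\alpha\log L\le1$, this gives (a). Part (c) follows from (3) and the definitions.

The rates $q$ of player $i$ out of $x_i$ sum to at most $C(\alpha+k_2+\dots+k_s)/L$. Summing against (3) gives at most $C\alpha/L$ for $s=1$, and at most $C\alpha^{s-1}(\log L)^{s-2}\le C\alpha$ for $s\ge2$. The other urns have total weight at most $C$, so (b) follows.

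On a basic edge let $k=x_i(b')$. If $k=0$ then $\nu(x)=1$ and $q\ge\alpha/L$. Otherwise $\nu(x)\asymp\alpha L/(k(L-k))$ and $q\ge k(L-k)/L^2$.

For any other edge let $r=\sum_j(s_j-1)$, where $s_j$ is the number of labels in $x_j$. By (3), $\nu(x)\le C\alpha^r$. Either $r\ge2$, or else $r=1$ and $x_i(b')=0$, in which case $q\le\alpha$. This proves (d). ∎

The next lemma says that the idealised process has no traps away from the pure states, however low the temperature.

*Lemma 2:* If $g$ vanishes on $\mathcal A$, then $\sum_x\mu(x)g(x)^2\le4L^2\mathcal E(g)$.

*Proof:* Put $Qh(x)=\sum_yq(x,y)(h(y)-h(x))$ and $\mathcal E_0(f)=\sum_{\{x,y\}}\nu(x)q(x,y)(f(x)-f(y))^2$. For $h>0$, expanding the square gives the standard ground-state identity
$$\sum_{\{x,y\}}\nu(x)q(x,y)h(x)h(y)\Big(\frac{f(x)}{h(x)}-\frac{f(y)}{h(y)}\Big)^2=\mathcal E_0(f)+\sum_x\nu(x) f(x)^2\frac{Qh(x)}{h(x)}.\tag{4}$$
We use it twice, both times with $f=ge^{H/2}$.

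Under $q$, the drawn ball of player $i$ receives a uniform label with probability
$$\delta_i=\frac{|\mathcal A_i|\alpha}{L-1+|\mathcal A_i|\alpha}\le CL^{-3}.$$
Otherwise it copies another ball, which changes $b$ to $b'\neq b$ with probability $x_i(b)x_i(b')/(L(L-1))$.

Let $V_i=L^2-\sum_bx_i(b)^2$ and $V=\sum_iV_i$. A change from $b$ to $b'$ lowers $V_i$ by $2(x_i(b')-x_i(b)+1)$. Hence copying lowers $V_i$ by $2V_i/(L(L-1))$ in expectation, while any relabelling raises it by at most $2L$. It follows that
$$QV\le-\frac{3V}{2L^2}+\frac C{L^2}.$$
Outside $\mathcal A$ we have $V\ge2(L-1)$, so $QV\le-V/L^2$ there. Take $h=V+z$ in (4) and let $z\downarrow0$. The left side is nonnegative and $f$ vanishes on $\mathcal A$, so
$$\mathcal E_0(f)\ge L^{-2}\sum\nu f^2=L^{-2}\sum\mu g^2.$$

Now take $h=e^{H/2}$. Copying preserves the expected counts, and $H$ is affine in each $x_i$, so $QH\ge-CL^{-3}$. The inequality $e^z-1\ge z$ then gives $Qh/h\ge-CL^{-3}$. The left side of (4) is at most $2\mathcal E(g)$. Therefore $2\mathcal E(g)\ge(L^{-2}-CL^{-3})\sum\mu g^2$, and $L$ is large. ∎

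## IV. Urn learning with noisy rewards has the Gibbs limit

We return to Algorithm 1. For $B\subseteq S$, let $\partial B$ be the set of edges with exactly one end in $B$, let $c(\partial B)$ be their total conductance, and put
$$F(B)=\sum_{x\in B,\,y\notin B}\mu(x)P(x,y).$$

*Lemma 3:* Uniformly over edges $\{x,y\}$ and sets $B$,
$$K^2\mu(x)P(x,y)=(1+O(\eta/K))\,c(x,y),\qquad K^2F(B)=(1+O(\eta/K))\,c(\partial B).$$

*Proof:* Suppose that the edge changes a ball of player $i$ from $b$ to $b'$. The probability that she makes this change is
$$K^{-2}q(x,y)\big(1-\mathbb E[\bar R_i\mid x,\,a_i=b]/K\big).$$
The expectation differs from $U_i(b,x_{-i}/L)$ by at most $\eta$. Given all actions and rewards, the players relabel independently, each with probability at most $2K^{-2}$. Requiring the other urns to be unchanged therefore costs a factor $1-O(K^{-2})$. Since $K^{-2}\le\eta/K$, the first claim follows.

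Now let $x\to y$ be a transition in which $k\ge2$ urns change. Making the changes in order of player index gives a path $x=z_0,\dots,z_k=y$. Put $q_j=q(z_{j-1},z_j)$, which depends only on the urn changed at step $j$. Then
$$P(x,y)\le(2K^{-2})^kq_1\cdots q_k.$$
Reversibility and $q\le1$ give $\nu(z_j)\ge\nu(z_{j-1})q_j$, and so $\nu(z_{j-1})q_j\ge\nu(x)q_1\cdots q_k$ for every $j$. Together with (1), this shows that $\mu(x)P(x,y)\le CK^{-4}c(e)$ for every edge $e$ of the path.

If $x\in B$ and $y\notin B$, one of these edges lies in $\partial B$. Degrees are at most $C$ and the paths have length at most $n$, so each edge lies on at most $C$ such paths. These transitions therefore add at most $CK^{-2}c(\partial B)$ to $K^2F(B)$. ∎

Our aim is to show that
$$u=\log(\pi/\mu)$$
is nearly constant. We study its level sets $B_s=\{x:u(x)>s\}$.

*Lemma 4:* There is $\kappa=C\eta/K$ with the following property. Call $e$ *short* if $|\nabla_eu|\le2\kappa$. Then for every real $s$,
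$$\sum_{e\in\partial B_s}c(e)\min(|\nabla_eu|,1)\le2\kappa\sum_{e\in\partial B_s,\ e\text{ short}}c(e).\tag{5}$$
In particular, short edges carry at least half of $c(\partial B_s)$.

*Proof:* The stationary flows into and out of $B_s$ are equal. Multiplying this equality by $e^{-s}$ and rearranging gives
$$\sum_{x\in B_s,\,y\notin B_s}\Big[\mu(x)P(x,y)\big(e^{u(x)-s}-1\big)+\mu(y)P(y,x)\big(1-e^{u(y)-s}\big)\Big]=F(S\setminus B_s)-F(B_s).$$
All terms on the left are nonnegative, so we may bound it below by keeping only the edges. For $v,v'\ge0$,
$$(e^v-1)+(1-e^{-v'})\ge1-e^{-v-v'}\ge\tfrac12\min(v+v',1).$$
Applying Lemma 3 to both sides shows that the left side of (5) is at most $\kappa\,c(\partial B_s)$, for a suitable $\kappa=C\eta/K\le1/2$.

An edge that is not short satisfies $\kappa\le\frac12\min(|\nabla_eu|,1)$. Absorbing these edges into the left side gives (5). The same inequality and (5) show that their total conductance is at most that of the short edges. ∎

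This already gives selection under the weakest moment assumption for which the utilities are defined.

**Proposition 1:** Suppose that the players of a finite potential game receive integrable rewards and follow Algorithm 1. Let $L=L(\tau)$ satisfy $\tau L\to\infty$ as $\tau\to0$, and set $\alpha=e^{-L^2}$. Then
$$\pi(\mathcal A)\to1,\qquad \tau\log\pi(a)\to\phi(a)\quad\text{for all }a\in\mathcal A.$$
Hence every stochastically stable joint action maximises the potential.

*Proof:* Let $a,a'$ be pure and let $u(a)\le s<u(a')$. Then $\partial B_s$ contains a basic edge, so $c(\partial B_s)\ge\alpha e^{-C/\tau}/(CL)$ by Lemma 1. The non-basic edges have total conductance at most $CL^d\alpha^2$. Since $1/\tau\le L$, this is less than half of $c(\partial B_s)$ for small $\tau$. By Lemma 4, $\partial B_s$ contains a short basic edge.

Each short edge belongs to $\partial B_s$ for an interval of values of $s$ of length at most $2\kappa$. There are at most $CL$ basic edges, so $|u(a')-u(a)|\le C\kappa L\le C\eta/\tau$. Thus
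$$\tau\log\frac{\pi(a)}{\pi(a')}=\phi(a)-\phi(a')+O(\eta),\qquad\text{where }\eta\to0.\tag{6}$$

From any $x\notin\mathcal A$, a pure state $a$ can be reached along at most $nL$ edges, each of which copies a label already present. Each such step has probability at least $K^{-2}L^{-2}/2\ge L^{-5}$. Using $\pi(y')\ge\pi(y)P(y,y')$ along the path, the stationary flow into $a$ from other states is at least $\pi(x)L^{-5nL}$. This equals the flow out of $a$, which is at most $C\alpha$. Hence
$$\pi(S\setminus\mathcal A)\le C\alpha L^{d+5nL}\to0.$$
Some pure state therefore has probability at least $1/(2|\mathcal A|)$. The result now follows from (6) and $\max\phi=0$. ∎

The choice of $\alpha$ in Proposition 1 makes learning very slow. To allow $\alpha$ as large as $L^{-2}$ we must handle states in which several players mix at once. We do so by integrating (5) against an exponential weight, in the spirit of Agmon's estimates [1].

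*Lemma 5:* Suppose that $\eta\le\tau/C$ for a sufficiently large $C$. There is $\Lambda\asymp\tau/\eta$, with $\Lambda\ge4$, for which the following holds. Let $I\ne\mathbb R$ be an open interval, possibly unbounded, that contains no value $u(a)$ with $a\in\mathcal A$. Put
$$D(s)=\operatorname{dist}(s,\mathbb R\setminus I),\qquad\psi=e^{\Lambda D}-1,\qquad\Psi(s)=\int_0^s|\psi'|.$$
Then
$$\mathcal E(\Psi\circ u)\le C\alpha/L^2\qquad\text{and}\qquad\sum_x\mu(x)\psi(u(x))^2\le C\alpha.$$

*Proof:* Let $\theta=(512n)^{-1/2}$ and $\Lambda=\theta/(\kappa L)$. Then $\Lambda\asymp\tau/\eta$, so $\Lambda\ge4$ by hypothesis. Write $E=\mathcal E(\Psi\circ u)$. The function $\psi\circ u$ vanishes on $\mathcal A$, and its increments are bounded by those of $\Psi\circ u$. By Lemma 2,
$$\sum\mu\,\psi(u)^2\le4L^2E.\tag{7}$$

We claim that every bounded interval $J$ satisfies
$$\Big(\int_J|\psi'|\Big)^2\le\min(|J|,1)\int_J\psi'^2.\tag{8}$$
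The bound with $|J|$ is Cauchy–Schwarz. For the other bound, split $J\cap I$ into at most two pieces on which $D$ is monotone. If $e^{\Lambda D}$ takes the values $v\le v'$ at the ends of a piece, then on that piece
$$\int|\psi'|=v'-v,\qquad\int\psi'^2=\frac\Lambda2(v'^2-v^2)\ge\frac\Lambda2(v'-v)^2.$$
Combining the pieces gives (8) with the factor $4/\Lambda\le1$.

Let $J_e$ be the interval between the values of $u$ at the two ends of $e$. Apart from endpoints, $s\in J_e$ exactly when $e\in\partial B_s$. By (8) and then (5),
$$E\le\int\psi'(s)^2\sum_{e\in\partial B_s}c(e)\min(|\nabla_eu|,1)\,ds\le2\kappa\sum_{e\text{ short}}c(e)\int_{J_e}\psi'^2.$$
If $e$ is short and $x$ is one of its ends, then $|J_e|\le2\kappa$, and on $J_e$ we have
$$|\psi'|\le\Lambda e^{2\kappa\Lambda}\big(1+\psi(u(x))\big)\le2\Lambda\big(1+\psi(u(x))\big).$$
Now use Lemma 1(b), the bound $\sum_yc(x,y)\le2n\mu(x)$, and (7):
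$$E\le32\kappa^2\Lambda^2\Big(C\alpha+2n\sum\mu\,\psi(u)^2\Big)\le\frac{C\alpha}{L^2}+256n\theta^2E=\frac{C\alpha}{L^2}+\frac E2.$$
This proves the first bound, and (7) gives the second. ∎

**Proposition 2:** Suppose that the players of a finite potential game receive integrable rewards and follow Algorithm 1. There is a constant $C$ such that, whenever $\eta\le\tau^2/C$,
$$\max_{a\in\mathcal A}\Big|\frac{\pi(a)}{G_\tau(a)}-1\Big|\le\frac{C\eta}{\tau^2}\qquad\text{and}\qquad\pi(S\setminus\mathcal A)\le C\alpha\log L.$$

*Proof:* Let $s_-$ and $s_+$ be the least and greatest values of $u$ on $\mathcal A$. Let $u(a)<u(a')$ be consecutive values of $u$ on $\mathcal A$, and apply Lemma 5 with $I=(u(a),u(a'))$. By Lemma 1(d), a path of at most $nL$ basic edges from $a$ to $a'$ has $\sum1/c(e)\le CL^2e^{C/\tau}/\alpha$. By (2),
$$4\big(e^{\Lambda|I|/2}-1\big)^2=\big(\Psi(u(a'))-\Psi(u(a))\big)^2\le Ce^{C/\tau}.$$
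Hence $|I|\le C/(\tau\Lambda)$. There are fewer than $|\mathcal A|$ such intervals, so
$$s_+-s_-\le C\eta/\tau^2.\tag{9}$$
A maximiser $a^*$ has $\mu(a^*)=1$, so $u(a^*)\le0$ and $s_+\le C$.

Next take $I=(s_+,\infty)$. Then $e^{u-s_+}\le1+\psi(u)\le2+\psi(u)^2$ everywhere. By Lemmas 1(a) and 5,
$$\pi(S\setminus\mathcal A)\le e^{s_+}\big(2\mu(S\setminus\mathcal A)+C\alpha\big)\le C\alpha\log L.$$
Finally, (9) gives $\pi(a)/\pi(\mathcal A)=G_\tau(a)e^{O(\eta/\tau^2)}$. Since $\alpha\log L\le1/L\le\eta$, the first claim follows. ∎

## V. Convergence time is governed by the mixed barrier

Let $\Gamma$ be the infimum of those $h\ge0$ with the following property: for every $a\in\mathcal A$ and every maximiser $a^*\in\mathcal A$, some continuous path of mixed strategy profiles leads from $a$ to $a^*$ within $\{\phi\ge\phi(a)-h\}$.

Define $\Gamma_0$ in the same way using sequences of unilateral changes of pure action. This is the usual barrier of simulated annealing [9]. Since $\phi$ is affine along a unilateral change,
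$$\Gamma\le\Gamma_0.$$
Let $T_{\rm mix}$ be the least number of plays after which, from every initial state, the law of the chain is within $1/4$ of $\pi$ in total variation.

**Proposition 3:** In the setting of Proposition 2, there is a constant $C$ such that, whenever $\eta\,(1/\tau+\log(1/\alpha))\le\tau/C$,
$$C^{-1}e^{\Gamma/\tau}\le T_{\rm mix}\le C\alpha^{-2d-4}e^{\Gamma/\tau}.$$

*Proof:* We first show that $\pi\asymp\mu$ on all of $S$. By Lemma 1(c),
$$\log(1/\mu(x))\le C(1/\tau+\log(1/\alpha)).\tag{10}$$
Lemma 5, applied to $(s_+,\infty)$ and to $(-\infty,s_-)$, gives $\psi(u(x))^2\le C/\mu(x)$ in each case. So the distance from $u(x)$ to $[s_-,s_+]$ is at most $C(1/\tau+\log(1/\alpha))/\Lambda\le C$. The denominator of $G_\tau$ lies in $[1,|\mathcal A|]$, so Proposition 2 gives $|s_\pm|\le C$. Hence $\pi\asymp\mu$.

For the upper bound we use the path method [5], [9]. Fix a maximiser $a^*$ and a state $x$. Let the players in turn move all their balls to a best reply against the other urns. By (1), $H$ never decreases, and we arrive at a pure state $a$.

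Choose a continuous path from $a$ to $a^*$ on which $\phi\ge\phi(a)-\Gamma-\tau$. Take finitely many successive points on it at distance at most $1/L$ from each other, round them to states, and join consecutive states by at most $C$ edges. These operations change $H$ by at most $C/K$. After erasing loops, we have a simple path from $x$ to $a^*$ on which $H\ge H(x)-\Gamma/\tau-C$. By Lemma 1(c) and $L^2\le1/\alpha$, this path satisfies
$$\sum\frac1{c(e)}\le CL^d\Big(\frac L\alpha\Big)^d\frac{L^2}{\alpha}e^{\Gamma/\tau-H(x)}\le C\alpha^{-2d-2}e^{\Gamma/\tau-H(x)}.$$
We have $\sum\pi e^{-H}\le C\nu(S)\le C$, so (2) yields
$$\operatorname{Var}_\pi g\le\sum_x\pi(x)(g(x)-g(a^*))^2\le C\alpha^{-2d-2}e^{\Gamma/\tau}\mathcal E(g).$$
By Lemma 3 and $K^2\le1/\alpha$,
$$\langle g,g-Pg\rangle_\pi=\tfrac12\sum_{x,y}\pi(x)P(x,y)(g(x)-g(y))^2\ge\alpha\,\mathcal E(g)/C.$$
Thus $\langle g,g-Pg\rangle_\pi\ge\lambda\operatorname{Var}_\pi g$, where $\lambda=\alpha^{2d+3}e^{-\Gamma/\tau}/C$.

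As in [7], laziness takes the place of reversibility. The matrix $2P-\mathrm{Id}$ is stochastic and preserves $\pi$, so $\|2Pg-g\|_\pi\le\|g\|_\pi$. For $g$ of mean zero, expanding this gives
$$\|Pg\|_\pi^2\le\langle g,Pg\rangle_\pi\le(1-\lambda)\|g\|_\pi^2.$$
Hence $|P^t(x,B)-\pi(B)|\le\pi(x)^{-1/2}e^{-\lambda t/2}$ for every $B\subseteq S$. By (10) and $1/\tau\le L\le1/\alpha$, we have $\log(1/\pi(x))\le C/\alpha$. The upper bound follows.

For the lower bound we use the bottleneck inequality [11, Ch. 7]: if $0<\pi(B)\le1/2$, then
$$T_{\rm mix}\ge\frac{\pi(B)}{4\sum_{x\in B,\,y\notin B}\pi(x)P(x,y)}.$$
The case $\Gamma=0$ is trivial. Otherwise let $0\le h<\Gamma$, and choose $a$ and $a^*$ that cannot be joined within $\{\phi\ge\phi(a)-h\}$. Consider their components in the subgraph of states with $\phi(x/L)\ge\phi(a)-h$. The components are disjoint, because $\phi$ is affine along edges. One of them, say $B$, therefore satisfies
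$$e^{\phi(a)/\tau}/C\le\pi(B)\le1/2.$$
Every edge of $\partial B$ has an end with $H<(\phi(a)-h)/\tau$. By Lemmas 1(b) and 3, the stationary flow out of $B$ is at most $Ce^{(\phi(a)-h)/\tau}$. So $T_{\rm mix}\ge e^{h/\tau}/C$, and we let $h\uparrow\Gamma$. ∎

The hypotheses can be met by parameters that depend on neither the game nor the noise.

**Corollary 1:** Consider any finite potential game, set $\alpha=L^{-2}$, and let $\tau\to0$. Here constants may depend on the noise.

(a) If the rewards have finite variance and $L=\lceil\tau^{-4}\rceil$, then $\pi(a)=(1+O(\tau))G_\tau(a)$ for all $a\in\mathcal A$, and
$$C^{-1}e^{\Gamma/\tau}\le T_{\rm mix}\le C\tau^{-16d-32}e^{\Gamma/\tau}.$$

(b) If the rewards have a finite moment of some order $p>1$ and $L=\lceil\exp(\log^2(1/\tau))\rceil$, then $\pi(a)/G_\tau(a)\to1$ for all $a\in\mathcal A$, and $\tau\log T_{\rm mix}\to\Gamma$.

In both cases the stochastically stable joint actions are exactly the potential maximisers, and they are equally likely in the limit.

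*Proof:* We may take $p\le2$, with $p=2$ in (a). Since $(|R|-K/2)^+\le|R|^p(K/2)^{1-p}$, we have $\eta=O(K^{1-p})$. This is $O(\tau^3)$ in (a), and is eventually smaller than every power of $\tau$ in (b). Apply Propositions 2 and 3. ∎

Standard LLL, with exact utilities and one reviser at a time, has mixing time at least $e^{\Gamma_0/\tau}/C$. This follows from the same bottleneck argument on $\mathcal A$, because the stationary flow into any $a'$ is at most $G_\tau(a')$. So the exponent of Algorithm 1 is never worse than that of LLL.

It can be much better. Let $n$ be even, let $\mathcal A_i=\{0,1\}$, and fix $0<\gamma<1$. Give all players the payoff $0$, $-1$ or $-\gamma$ according as more than half, exactly half or fewer than half of them play 1. Unilateral changes cannot avoid the middle layer, so $\Gamma_0=1-\gamma$.

With mixed strategies, the players can first move to the all-zero profile and then raise their probabilities of playing 1 together. Along this diagonal,
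$$\phi\ge-\gamma-\binom n{n/2}2^{-n}\ge-\gamma-n^{-1/2}.$$
Every maximiser can be reached from the all-one profile without loss. Hence $\Gamma\le n^{-1/2}$, and $\Gamma/\Gamma_0$ can be arbitrarily small.

In Corollary 1(a), our bound on the probability of suboptimal play is polynomial in $\tau$. For LLL this probability is of order $e^{-\gamma/\tau}$, where $\gamma$ is the gap between the two largest values of $\phi$ on $\mathcal A$. Taking $\alpha=e^{-\gamma/\tau}$ with the same $L$ matches that accuracy up to a factor $O(\log(1/\tau))$, by Proposition 2. By Proposition 3, the time exponent is then at most $\Gamma+(2d+4)\gamma$. In the example this is still far below $\Gamma_0$ when $n$ is large and $\gamma$ is small enough.

## VI. Sampled LLL needs exponentially many samples

Finally we show that a change of algorithm was necessary. In sampled LLL [10], time is divided into blocks of $2N$ plays. A player who did not experiment in the previous block tries a uniformly random action with probability $\omega=e^{-m/\tau}$, and otherwise keeps her action. The previous joint action is played $N$ times, and then the new one is played $N$ times.

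In the following block an experimenter keeps her trial action with probability $(1+e^{-\hat\Delta/\tau})^{-1}$, and otherwise reverts. Here $\hat\Delta$ is her second sample mean minus her first. The state consists of the last two joint actions and the set of current experimenters.

**Proposition 4:** For every $r\in(0,1)$ there is a two-player potential game, with $\Delta_{\max}=1$ and independent noise of finite variance, for which the following holds. If $m\ge1$ and $N\le e^{r/\tau}$, then the unique potential maximiser is not stochastically stable under sampled LLL.

*Proof:* Choose $v\in(r,1)$ and $p>2$ with $r(p-1)<v$. Each player has actions $X$ and $Y$. The common payoff is $1$ at $XX$, $v$ at $YY$ and $0$ elsewhere. Only the reward of player 1 at $XX$ is noisy. Its noise $\xi$ is symmetric, with $\mathbb P(|\xi|>t)=t^{-p}$ for $t\ge1$.

Independent symmetric variables satisfy $\mathbb P(|\sum_j\xi_j|>t)\ge\frac12\mathbb P(\max_j|\xi_j|>t)$ [6, §V.5]. Therefore
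$$\mathbb P\Big(\sum_{j=1}^N\xi_j<-N\Big)\ge\tfrac14\big(1-(1-N^{-p})^N\big)\ge\tfrac18N^{1-p}.\tag{11}$$

Let $z_a$ be the state in which both recorded joint actions equal $a$ and nobody experiments. Every other state requires an experiment in the current or previous block, so the other states have total stationary mass $O(\omega)$.

From $z_{XX}$, player 1 alone tries $Y$ with probability $\omega(1-\omega)/2$. On the event in (11) she keeps it with probability at least $1/2$, and the chain then enters $z_{YX}$ unless player 2 experiments. The first departure from $z_{YX}$ is a trial of $Y$ by player 2 alone with probability $1/4-O(\omega)$. That trial leads to $z_{YY}$ with probability at least $1/2-O(\omega)$. So the probability $p_1$ of reaching $z_{YY}$ from $z_{XX}$ before returning is at least $\omega N^{1-p}/C$.

To reach $z_{XX}$ from $z_{YY}$ before returning, the chain needs either two experiments within three blocks, or the acceptance of a noiseless loss of $v$. The probability $p_2$ of this satisfies
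$$p_2\le C(\omega^2+\omega e^{-v/\tau})\le C\omega e^{-v/\tau}.$$

Observing the chain only at these two states shows that the ratio of the stationary masses of $z_{XX}$ and $z_{YY}$ is
$$p_2/p_1\le Ce^{(r(p-1)-v)/\tau}\to0.$$
Hence the stationary probability of playing $XX$ tends to zero. ∎

## VII. Conclusion

Potential maximisers can be selected from single noisy rewards, with no scheduler and with parameters that do not depend on the game. A finite mean suffices for selection. Any higher moment gives the Gibbs law, with a time exponent no larger than that of noiseless log-linear learning. The exponential sample size in [10] is therefore needed by that algorithm, but not by the problem.

Our constants depend on the game, and we have not optimised the polynomial factor in Corollary 1, whose degree grows with the total number of actions. We also do not know whether a single choice of parameters attains the exponent $\Gamma$ for all rewards that are merely integrable.

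## References

[1] Agmon, S. (1982). *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press.

[2] Ali, M. S., P. Coucheney, and M. Coupechoux (2017). Optimal distributed channel assignment in D2D networks using learning in noisy potential games. arXiv:1701.04577.

[3] Blume, L. E. (1993). The statistical mechanics of strategic interaction. *Games and Economic Behavior*, *5*, 387–424.

[4] Bubeck, S., N. Cesa-Bianchi, and G. Lugosi (2013). Bandits with heavy tail. *IEEE Transactions on Information Theory*, *59*, 7711–7717.

[5] Diaconis, P. and D. Stroock (1991). Geometric bounds for eigenvalues of Markov chains. *Annals of Applied Probability*, *1*, 36–61.

[6] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

[7] Fill, J. A. (1991). Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process. *Annals of Applied Probability*, *1*, 62–87.

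[8] Fudenberg, D. and L. A. Imhof (2006). Imitation processes with small mutations. *Journal of Economic Theory*, *131*, 251–262.

[9] Holley, R. and D. Stroock (1988). Simulated annealing via Sobolev inequalities. *Communications in Mathematical Physics*, *115*, 553–569.

[10] Leslie, D. S. and J. R. Marden (2011). Equilibrium selection in potential games with noisy rewards. *Proceedings of Network Games, Control and Optimization (NetGCooP)*, 1–4.

[11] Levin, D. A. and Y. Peres (2017). *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society.

[12] Maddux, A., R. Ouhamma, and M. Kamgarpour (2024). Finite-time convergence to an ε-efficient Nash equilibrium in potential games. arXiv:2405.15497.

[13] Marden, J. R. and J. S. Shamma (2012). Revisiting log-linear learning: Asynchrony, completeness and payoff-based implementation. *Games and Economic Behavior*, *75*, 788–808.

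[14] Monderer, D. and L. S. Shapley (1996). Potential games. *Games and Economic Behavior*, *14*, 124–143.

[15] Moran, P. A. P. (1958). Random processes in genetics. *Proceedings of the Cambridge Philosophical Society*, *54*, 60–71.

[16] Sella, G. and A. E. Hirsh (2005). The application of statistical physics to evolutionary biology. *Proceedings of the National Academy of Sciences*, *102*, 9541–9546.

[17] Solan, E. and N. Vieille (2003). Perturbed Markov chains. *Journal of Applied Probability*, *40*, 107–122.

[18] Thathachar, M. A. L. and V. V. Phansalkar (1995). Learning the global maximum with parameterized learning automata. *IEEE Transactions on Neural Networks*, *6*, 398–406.

[19] Veller, C. and L. K. Hayward (2016). Finite-population evolution with rare mutations in asymmetric games. *Journal of Economic Theory*, *162*, 93–113.

[20] Wright, S. (1937). The distribution of gene frequencies in populations. *Proceedings of the National Academy of Sciences*, *23*, 307–320.

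[21] Young, H. P. (1993). The evolution of conventions. *Econometrica*, *61*, 57–84.
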